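# The N-player kidney exchange game: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized kidney exchange game, each player matches some of her own patient-donor pairs, and an independent agent then chooses a maximum matching of the remaining exchanges between players. The main theorem of Carvalho and Lodi states that, for any number of players and any tie-breaking by the agent, a socially optimal pure Nash equilibrium exists and can be computed in polynomial time. This theorem cannot be proved at full strength, because it is false. We give a three-player game on 15 vertices that has no pure Nash equilibrium, however the agent breaks ties.

We then give a short proof of a corrected theorem. One weighted matching computation yields a social optimum from which a player can profitably deviate only by making the agent drop an exchange between two other players. The original conclusion follows whenever no pair has compatible partners in two different foreign pools. For arbitrary graphs, it holds if the agent keeps announced third-party exchanges instead of always maximizing cardinality. It also holds up to a factor $3/2$ in utility if the agent breaks ties by fixed generic edge weights.

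**Keywords:** kidney exchange, pure Nash equilibrium, social welfare, maximum matching

---

**Kidney exchange programs.** Two patients with willing but incompatible donors can sometimes swap donors. When only such 2-way exchanges are allowed, the patient-donor pairs are the vertices of a graph and an exchange plan is a matching [7]. If several hospitals or countries merge their pools, each of them may prefer a plan that serves more of its own patients.

**Centralized and cooperative programs.** Ashlagi et al. [1] design mechanisms under which hospitals gain nothing by hiding pairs, at some cost in transplants. Blom et al. [2] study plans that no participant wants to reject and modify afterwards. Csáji et al. [5] consider deviations by coalitions.

**Decentralized programs.** Carvalho, Lodi, Pedroso and Viana [4] let each player choose her internal exchanges and leave the others to an independent agent. For two players, they prove that a socially optimal pure equilibrium exists and can be found in polynomial time. Carvalho and Lodi [3] state the same result for any number of players, and their statement is cited in later work such as [5]. Examples without pure equilibria were known with edge weights [4] and with 3-way exchanges [3]. We know of no earlier one with unweighted 2-way exchanges.

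**Our contribution and paper structure.** Our aim was a simpler proof of the theorem of [3]. Section 1 shows that the theorem fails from three players on, for every cardinality-maximizing agent, and locates the faulty step in its proof. The same section states a corrected theorem, which is necessarily weaker than the original. Section 2 derives two guarantees for arbitrary graphs, each under an assumption on the agent. Section 3 lists open questions. The two main proofs are in the appendices. The only result they quote is that a maximum-weight matching can be found in polynomial time [6].

The positive results build on earlier ideas. We use a maximum matching with as few external edges as possible. As we recall, [4] already uses this matching, and its computation through edge weights, to select among two-player equilibria. Comparing utilities along alternating paths is also standard [1, 4]. What we add is the counterexample and a count that shows how the two-player argument can fail with more players.

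## 1 Cardinality game: #-KEG

### 1.1 Preliminaries

We use the model of [3]. The vertex set of a graph $G=(V,E)$ is partitioned into pools $V^p$, one for each player $p\in N$. The edges inside $V^p$ form the set $E^p$ and are called *internal*. The edges between different pools form the set $E^I$ and are called *external*.

A strategy of player $p$ is a matching $M^p\subseteq E^p$. Given a profile of strategies, a vertex is *free* if no $M^p$ covers it. An external edge is *available* if both its ends are free.

The independent agent (IA) applies a deterministic algorithm $\mathcal A$ to the profile and returns a matching $M^I$ of available edges. We call $\mathcal A$ *cardinality maximizing* if $M^I$ is always a largest such matching. The *outcome* of the profile is $M=M^I\cup\bigcup_p M^p$.

For a matching $K$ of $G$, let $u_p(K)$ be the number of vertices of $V^p$ that $K$ covers. The utility of player $p$ is $u_p(M)$. A profile is a *pure Nash equilibrium* (NE) if no player can increase her utility by changing only her own strategy. A *social optimum* is a maximum matching of $G$. A *social welfare equilibrium* (SWE) is a NE whose outcome is a social optimum. We write $\oplus$ for symmetric difference.

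The claim under study is the following.¹

**Statement 1.1** ([3, Theorem 1.2]). *Whatever the number of players and the deterministic cardinality-maximizing algorithm $\mathcal A$, the game has a SWE, and one can be computed in polynomial time.*

¹ We refer to the arXiv version of [3]. The abstract of the journal version also announces the existence result for $N$ players. We have not checked its full text.

### 1.2 N-players #-KEG: a game without pure equilibria

**Example 1.2.** There are three players, with pools

$$V^1=\{x,x_0,x_1,a,a_0,a_1,s\},\qquad V^2=\{y,y_0,y_1,b,b_0,b_1,t\},\qquad V^3=\{h\}.$$

With $i$ ranging over $\{0,1\}$, the edges are

$$E^1=\{xx_i,\ aa_i\},\qquad E^2=\{yy_i,\ bb_i\},\qquad E^I=\{x_ib_i,\ sb_i,\ y_ia_i,\ ta_i,\ sh,\ th\}.$$

```
     x0 ------ b0                   a0 ------ y0
    //        // \                 / \\        \\
   x         b    s ----- h ----- t    a         y
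    \\        \\ /                 \ //        //
     x1 ------ b1                   a1 ------ y1
```

*Figure 1: The game of Example 1.2. Double lines are internal edges and single lines are external edges.*

The left-right reflection of the figure exchanges players 1 and 2. The graph is bipartite, with sides

$$S=\{x_0,x_1,a,s,y_0,y_1,b,t\},\qquad T=\{x,a_0,a_1,y,b_0,b_1,h\}.$$

Since $|S|=8$ and $|T|=7$, some vertex of player 1 or player 2 is always left unmatched. As in matching pennies, each of them tries to pass this loss to the other.

**Theorem 1.3.** *For every cardinality-maximizing $\mathcal A$, the game of Example 1.2 has no NE. Moreover, at every profile whose outcome is a social optimum, some player has utility 6 and can obtain 7 by deviating.*

*Proof.* See Appendix A. ∎

Extra players who own only isolated vertices change nothing. Hence Statement 1.1 is false for every $|N|\ge3$. No choice of tie-breaking repairs it, including the priority rule of [3, Lemma 1.4].

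The example also shows where the proof in [3, Appendix A] breaks down. That proof switches the matching along maximal alternating paths. It then argues that a profitable path starting at the end of a maximal path would extend it. However, the two paths may intersect.

Take the social optimum $\{xx_0,aa_1,yy_1,bb_1,sb_0,th,y_0a_0\}$, which misses $x_1$. Player 1 profits by switching along

$$x_1,\ x,\ x_0,\ b_0,\ s,\ h,\ t,\ a_1,\ a,\ a_0,\ y_0 .$$

This path cannot be prolonged to a further external edge, since the continuation through $y,y_1$ runs into $a_1$. Yet after the switch, player 2 profits by switching along

$$y_0,\ y,\ y_1,\ a_1,\ t,\ h,\ s,\ b_1,\ b,\ b_0,\ x_0 .$$

The concatenation of the two is not a path. After each deviation the IA has a unique maximum matching, so tie-breaking plays no role.

### 1.3 N-players #-KEG: the corrected theorem

The first deviation above makes the IA drop $th$, and the second makes it drop $sh$. In each case the dropped exchange is between the two players who did not deviate. For a well-chosen social optimum, this is the only way to profit.

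A *domestic optimum* is a maximum matching of $G$ that has the most internal edges among all maximum matchings. A game is *bilateral* if, for each vertex, all its neighbors along external edges lie in a single pool. Every two-player game is bilateral. In a larger bilateral game, a player may still trade with many partners through different vertices.

**Theorem 1.4.** *Consider a game with any number of players and any cardinality-maximizing $\mathcal A$. Let each player choose her internal edges in a fixed domestic optimum. This profile can be computed in polynomial time, its outcome $M$ is a social optimum, and the following hold.*

1. *If a unilateral deviation raises the utility of player $p$ by $k\geq1$, then the new outcome omits at least $k$ external edges of $M$ that have no end in $V^p$.*
2. *If the game is bilateral, then the profile is a SWE.*

*Proof.* See Appendix B. ∎

Part 2 contains the two-player result of [4] quoted above, and the proof does not use that result. The hypothesis of part 2 cannot be dropped: Example 1.2 is a bilateral game with the single vertex $h$ added.

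## 2 Market design: guarantees for arbitrary graphs

By Theorem 1.3, a guarantee for all graphs must relax either cardinality maximization or exact equilibrium. The proof of Theorem 1.4 gives one result of each kind.

A *committed* IA announces a domestic optimum $M$ and behaves as follows.

- If every player chooses her internal edges in $M$, it returns $M\cap E^I$.
- If exactly one player $p$ does otherwise, it keeps the external edges of $M$ with no end in $V^p$, which are all still available. It completes them to a matching of available edges that is as large as possible.
- At every other profile, it returns a maximum matching of the available edges.

This agent runs in polynomial time. After a unilateral deviation, it need not be cardinality maximizing.

**Corollary 2.1.** *With a committed IA, the announced profile is a SWE in every game, for any number of players.*

*Proof.* The outcome $M$ is a social optimum. By Lemma B.1(c), a profitable deviation of $p$ would remove an external edge of $M$ with no end in $V^p$. The IA keeps all such edges. ∎

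We now return to cardinality-maximizing algorithms. Call $\mathcal A$ *weight-based* if there are fixed weights $w$ on $E^I$ such that distinct matchings have distinct weights and $\mathcal A$ returns the heaviest maximum matching of the available edges. Lexicographic tie-breaking by a fixed order of the edges is an example.

**Corollary 2.2.** *If $\mathcal A$ is weight-based, then at the profile of Theorem 1.4 no player $p$ can obtain more than $\frac32u_p(M)$ by deviating.*

*Proof.* Let $M'$ be the outcome after $p$ deviates. As shown in Appendix B, $M$ is a domestic optimum, so Lemma B.1 applies. Let $P$ be one of the paths it provides.

Suppose that $P$ has no edge in $M\cap E^p$. By Lemma B.1(b), it then has no internal edge. Every edge of $M$ or $M'$ at a vertex of $P$ belongs to $P$, so all vertices of $P$ are free at both profiles. By Lemma B.1(a), the IA could switch either of its two matchings along $P$ without changing its size. It did not do so at the first profile, so $w(P\cap M)>w(P\cap M')$. The second profile gives the reverse inequality, a contradiction.

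Thus each of these disjoint paths contains an edge of $M\cap E^p$, and

$$u_p(M')-u_p(M)\le|M\cap E^p|\le\tfrac12u_p(M).\qquad∎$$

## 3 Conclusions and open questions

With a cardinality-maximizing agent, a SWE always exists for two players, while for three or more even a pure equilibrium may fail to exist. The conclusion of [3] remains valid for any number of players in bilateral games, and in all games under a committed agent.

Two questions remain. First, how hard is it to decide whether a given game has a SWE, say under lexicographic tie-breaking? Second, what is the smallest factor that can replace $3/2$ in Corollary 2.2, if any profile with a socially optimal outcome may be used? Theorem 1.3 shows that it is at least $7/6$.

## Appendix A. Proof of Theorem 1.3

Fix a cardinality-maximizing $\mathcal A$. The vertices $x,a,y,b$ have only internal edges. The proof rests on two claims, the first of which also holds with players 1 and 2 exchanged by the reflection.

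**Claim A.1.** *If $M^2$ covers $y$, then player 1 has a strategy that gives her utility 7.*

*Proof.* Exactly one of $y_0,y_1$ is free. Call it $y_j$.

Suppose that $M^2$ covers $b$, and let $b_i$ be the free one of $b_0,b_1$. Player 1 plays $\{xx_{1-i},\,aa_j\}$. The available edges then form the path

$$x_i,\ b_i,\ s,\ h,\ t,\ a_{1-j}.$$

Its only maximum matching is $\{x_ib_i,\,sh,\,ta_{1-j}\}$, which covers her three free vertices.

Suppose that $M^2$ does not cover $b$. Player 1 plays $\{xx_1,\,aa_{1-j}\}$. The free vertices other than $b$ are $x_0,b_0,s,b_1,t,h,y_j,a_j$. The available matching $\{x_0b_0,\,sb_1,\,th,\,y_ja_j\}$ covers all eight. Therefore the IA's maximum matching does too, and again all of $V^1$ is covered. ∎

**Claim A.2.** *A profile that covers neither $x$ nor $y$ is not a NE.*

*Proof.* We first check that $M^I$ covers $h$. Suppose it does not. If $s$ is also uncovered, we can add $sh$ to $M^I$. Otherwise $sb_i\in M^I$ for some $i$. Then $x_i$ is free and uncovered, so we can replace $sb_i$ by $sh$ and $x_ib_i$. Both cases contradict the maximum cardinality of $M^I$.

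By symmetry, assume that $th\in M^I$. Every external edge other than $th$ has exactly one end in $V^1$, so player 1 has utility

$$2|M^1|+|M^I|-1 .$$

Let her add $xx_0$ to $M^1$. This makes at most one edge of $M^I$ unavailable, so the IA's new matching has at least $|M^I|-1$ edges. All but at most one of them meet $V^1$. Her new utility is therefore at least

$$2(|M^1|+1)+(|M^I|-2)=2|M^1|+|M^I|,$$

which is larger than before. ∎

Suppose that a NE exists. By Claim A.2 and symmetry, we may assume that $M^2$ covers $y$. By Claim A.1, player 1 has utility 7 at this NE, so $M^1$ covers $x$. By the reflection of Claim A.1, player 2 also has utility 7. The outcome then covers all eight vertices of $S$. This is impossible, because their neighbors lie in the seven-element set $T$.

For the second assertion, note that the first case of Claim A.1 produces a matching with seven edges. Hence every social optimum covers $T$, including $x$ and $y$, and misses exactly one vertex of $S$. The owner of that vertex is player 1 or player 2 and has utility 6. By Claim A.1 or its reflection, she can obtain 7. ∎

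## Appendix B. Proof of Theorem 1.4

**Lemma B.1.** *Let $M$ be a domestic optimum and $p$ a player. Let $M'$ be a matching of $G$ with $M'\cap E^q=M\cap E^q$ for all $q\ne p$. Then $M\oplus M'$ has at least $u_p(M')-u_p(M)$ components $P$ with the following properties.*

- *(a) $P$ is a path with an end in $V^p$, and it has equally many edges in $M$ and in $M'$.*
- *(b) $P$ has at least as many edges in $M\cap E^p$ as in $M'\cap E^p$.*
- *(c) $P$ contains an external edge of $M$ with no end in $V^p$.*

*Proof.* The components of $M\oplus M'$ are alternating paths and cycles, and all their internal edges lie in $E^p$. The difference $u_p(M')-u_p(M)$ is the sum of their contributions.

Let $P$ be a component with a positive contribution. Then $P$ is a path with an end in $V^p$ that $M$ does not cover. Since $M$ is maximum, $P$ is not augmenting, so its other end is covered by $M$ and not by $M'$. This proves (a) and shows that $P$ contributes exactly 1. Hence there are at least $u_p(M')-u_p(M)$ such components.

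For $r=0,1,2$, consider the edges of $P$ with exactly $r$ ends in $V^p$. Let $d_r$ be the number of them in $M'$ minus the number in $M$. Counting edges, and then covered vertices of $V^p$, gives

$$d_0+d_1+d_2=0,\qquad d_1+2d_2=1 .$$

By (a), $M\oplus P$ is a maximum matching, so it has no more internal edges than $M$. Thus $d_2\le0$, which is (b). Subtracting the two equations gives

$$d_0=d_2-1<0 .$$

So $P$ contains an edge of $M$ with no end in $V^p$. This edge is not in $E^p$, so it is external. This proves (c). ∎

**Computation.** Give weight $|V|+1$ to internal edges and weight $|V|$ to external edges. A matching $K$ then weighs $|V|\,|K|$ plus its number of internal edges, and the latter number is less than $|V|$. So a maximum-weight matching $K$ is a domestic optimum, and it can be found in polynomial time [6].

Let each player $p$ choose $K\cap E^p$. The edges of $K\cap E^I$ are available, so $\mathcal A$ returns at least $|K\cap E^I|$ edges. The outcome $M$ is therefore a maximum matching with the same internal edges as $K$. In particular, $M$ is itself a domestic optimum.

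**Part 1.** Apply Lemma B.1 to the outcome $M'$ of the deviation. It gives $k$ disjoint paths, and by (c) each contains an external edge of $M\setminus M'$ with no end in $V^p$.

**Part 2.** Suppose that $p$ has a profitable deviation, and take a path $P$ from Lemma B.1. Walk along $P$ from its end in $V^p$ to the first edge $zz'$ with no end in $V^p$, reaching $z$ before $z'$. Such an edge exists by (c). It is external, since all internal edges of $P$ lie in $E^p$.

The preceding edge of $P$ joins $z$ to a vertex of $V^p$, so it is external too. Thus $z$ has external neighbors both inside and outside $V^p$, and the game is not bilateral. ∎

## References

[1] I. Ashlagi, F. Fischer, I. A. Kash and A. D. Procaccia. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior*, 91:284–296, 2015.

[2] D. Blom, B. Smeulders and F. Spieksma. Rejection-proof mechanisms for multi-agent kidney exchange. *Games and Economic Behavior*, 143:25–50, 2024.

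[3] M. Carvalho and A. Lodi. Game theoretical analysis of Kidney Exchange Programs. arXiv:1911.09207, version dated December 2020. Journal version: A theoretical and computational equilibria analysis of a multi-player kidney exchange program. *European Journal of Operational Research*, 305(1):373–385, 2023.

[4] M. Carvalho, A. Lodi, J. P. Pedroso and A. Viana. Nash equilibria in the two-player kidney exchange game. *Mathematical Programming*, 161:389–417, 2017.

[5] G. Csáji, T. Király and Z. Mészáros-Karkus. The NTU partitioned matching game for international kidney exchange programs. arXiv:2409.01452.

[6] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

[7] A. E. Roth, T. Sönmez and M. U. Ünver. Pairwise kidney exchange. *Journal of Economic Theory*, 125:151–188, 2005.
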